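# CausalPFN Consistency: A Short Proof via the Infinite-Sample Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized causal estimators are trained to imitate a Bayesian posterior, so it matters whether that posterior finds the true effect. The main theorem of the CausalPFN paper says that its mean does so if and only if the prior is identifiable. The published proof builds a quotient of the parameter space and applies Doob's consistency theorem, whose standard proof uses descriptive set theory. We give a half-page proof that needs none of these. Given the whole sample, the posterior lives on the parameters that match the observed frequencies, and an identifiable effect is constant on that set. The only limit theorems used are the law of large numbers for coin flips and Lévy's upward theorem, whose short proof is included. One hypothesis of the original is dropped. We also show that the original appendix restates the theorem with a uniformity in the null sets that is false in general, and we prove that stronger form under a continuity condition.

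## 1 Introduction

Observational data can reveal a causal effect only if the effect is determined by the law of those data. Balazadeh et al. [1] showed that, for a Bayesian learner, this condition is also sufficient. Their Proposition 1 states that the posterior mean of a conditional expected potential outcome is consistent exactly when the prior is identifiable. It is the design principle behind their model, CausalPFN.

The difficulty in existing proofs is measurability. The proof in [1] passes to a space of observational equivalence classes and applies Doob's theorem [2] there, in the form given by Miller [3]. Most of Miller's proof is spent constructing a *measurable* map from the infinite sample back to the parameter, which he does with the Lusin–Souslin theorem. The $\sigma$-field theory of Bayesian identification [4, 5] meets the same obstacle and resolves it with a theorem on Souslin spaces.

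We observe that no such map is needed. Lévy's theorem already expresses the limit of the posterior means as an integral. To evaluate it, it is enough to see that the integrand is constant on a set of full measure. Table 1 shows what this saves.

**Table 1: Ingredients** beyond the existence of posteriors, Fubini's theorem, the strong law, and Lévy's theorem.

| Route | Auxiliary objects | Further theorems |
|---|---|---|
| [1], through [3] | Borel quotient space; class-averaged effects; frequency-matching set; measurable recovery map | Doob's theorem; Lusin–Souslin; a lemma transferring consistency from the quotient |
| [4], as presented in [5] | Minimal sufficient $\sigma$-field and its completion | Its exact estimability; measurable identification on Souslin spaces |
| This paper | Frequency-matching set | None |

Our contributions are: ***(i)*** a direct proof of both directions of the theorem, with almost sure convergence under a first-moment assumption; ***(ii)*** the removal of the hypothesis that the observational laws form a Borel set; and ***(iii)*** a correction to the handling of null sets in the appendix of [1].

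## 2 Background

**Causal Effect Estimation.** A parameter $\psi$ specifies the joint law of covariates $\mathbf X$, a treatment $T$ in a finite set $\mathcal T$, and potential outcomes $(Y_t)_{t\in\mathcal T}$. Only $Z=(\mathbf X,T,Y_T)$ is seen, and its law is written $P^\psi_{\rm obs}$. The target is the *conditional expected potential outcome* (CEPO),
$$\mu_t(\mathbf x;\psi)=\mathbb E^\psi[Y_t\mid \mathbf X=\mathbf x].$$

**Definition 1 (CEPO-Identifiability).** A prior $\pi$ on $\psi$ is CEPO-identifiable if, up to null sets, $P^\psi_{\rm obs}$ determines every $\mu_t(\cdot\,;\psi)$.

**Bayesian Causal Inference.** Given i.i.d. observations $\mathcal D^n=(Z_1,\dots,Z_n)$, the Bayesian point estimate of the CEPO is
$$m_{t,n}(\mathbf x)=\int\mu_t(\mathbf x;\psi')\,\pi(\mathrm d\psi'\mid\mathcal D^n).\tag{1}$$
This is the mean of the CEPO posterior predictive distribution that CausalPFN learns to approximate. We also use (1) with $n=\infty$, where $\mathcal D^\infty=(Z_1,Z_2,\dots)$.

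## 3 The Mathematical Framework of the Proof

The following is the main theorem of [1]. Appendix B gives its formal statement and the complete proof.

**Proposition 1 (Informal).** *Assume measurability and integrability. The prior is CEPO-identifiable **if and only if**, for $\pi$-almost every $\psi^\star$ and data drawn from $P^{\psi^\star}_{\rm obs}$,*
$$m_{t,n}(\mathbf x)\xrightarrow{\ \text{a.s.}\ }\mu_t(\mathbf x;\psi^\star)\qquad\text{for every }t\text{ and almost every }\mathbf x.$$

*(Proof sketch)* Let $S$ be the set of parameters whose observational law matches the limiting frequencies of the sample. The true parameter lies in $S$ with probability one, so the infinite-sample posterior gives $S$ mass one. Under identifiability, all members of $S$ have the true CEPO. Hence $m_{t,\infty}$ is the true CEPO, and $m_{t,n}\to m_{t,\infty}$ by Lévy's theorem. Conversely, if the estimates converge to the true CEPO, then that CEPO is the expected value of their limit, which depends only on the law of the data.

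*(Remark 1)* The argument proves Doob's theorem along the way. If $\psi\mapsto P^\psi_{\rm obs}$ is injective, then $S$ is a single point, and the same lines give Theorem 2.2 of [3].

*(Remark 2)* Proposition 1 has the quantifiers used in Section 3 of [1]. It is also equivalent to what the proof in [1] establishes, namely consistency at each fixed $\mathbf x$ outside a null set. The restatement in Appendix B.1 of [1] asserts more: convergence at *every* point of a product $\mathcal X_0\times\Psi^\star$ of sets of full measure. The proof there chooses a null set of parameters for each $\mathbf x$, and uncountably many null sets cannot be merged. Our proof does show that this product form implies identifiability. The reverse implication is false, as Appendix C shows.

## 4 Related Work

**Doob's Theorem.** Combining martingale convergence with the law of large numbers is Doob's idea [2]. Our set $S$ is a section of the set used in Miller's proof of measurable recovery [3, Theorem 4.1], which follows Ghosh and Ramamoorthi [6]. Choi and Ramamoorthi [7, Proposition 7.4] come closest to our argument, since they work with both such a set and the infinite-sample posterior. They assume an injective model, and they identify that posterior by first obtaining a measurable inverse from a set-theoretic theorem. Kleijn [8] derives Doob's theorem from Bayesian tests when the parameter is the sampling law itself.

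**Identification and Conditioning.** The equivalence of identification and exact estimability is developed by Florens, Mouchart, and Rolin [4]; see [5, Theorems 2.1, 2.3, and 2.4]. If the effect is *assumed* to be a measurable function of the observational law, the strong law and Lévy's theorem suffice in the classical approach too. The definition in [1] makes no such assumption. Our replacement for that step is the fact that an almost sure event has conditional probability one. The same fact shows that disintegrations live on fibers [9], and it is an instance of the Nishimori identity, which exchanges the truth with a posterior draw [10].

**Amortized Causal Inference.** Robertson et al. [11] describe the limit of the posterior predictive through representatives of equivalence classes. Bellot and Dhir [12] treat partial identification by applying Doob's theorem and disintegrating the prior. Muller et al. [13] adapt the argument of [1] to proximal inference and state their result for a fixed query.

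## 5 Conclusions, Limitations, and Future Work

The consistency theorem of CausalPFN reduces to integrating a constant against the infinite-sample posterior.

Three limitations remain. ***(i)*** As in [1], the theorem concerns the exact posterior and allows a prior-null set of exceptions. ***(ii)*** It gives no rate and no guarantee for a trained network, both of which would need further assumptions. ***(iii)*** Every ingredient of the proof is classical. We have not seen this shortcut in print, but it may be known informally.

## A Notation, Definitions, and Assumptions

**Spaces and Parameters.** As in [1], the observation space $\mathcal Z$ and the parameter space $\Psi$ are standard Borel, and $\mathcal T$ is finite. We fix jointly measurable versions $\mu_t:\mathcal X\times\Psi\to\mathbb R$ of the CEPOs.

**Assumption 1 (Measurability).** The map $\psi\mapsto P^\psi_{\rm obs}(B)$ is measurable for each measurable $B\subseteq\mathcal Z$.

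The corresponding assumption in [1] also requires $\{P^\psi_{\rm obs}:\psi\in\Psi\}$ to be Borel. We do not need this.

**Prior and Posteriors.** Let $P^\pi$ be the law of $(\psi,\mathcal D^\infty)$ when $\psi\sim\pi$ and, given $\psi$, the $Z_i$ are i.i.d. from $P^\psi_{\rm obs}$. Let $\nu$ be the resulting marginal law of $\mathbf X$. "Almost every" refers to $\nu$ for covariates and to $\pi$ for parameters.

For $1\le n\le\infty$, the posterior $\pi(\cdot\mid\mathcal D^n)$ is any regular conditional distribution of $\psi$ given $\mathcal D^n$. That is, it is a probability kernel satisfying
$$\mathbb E\,h(\psi,\mathcal D^n)=\mathbb E\int h(\psi',\mathcal D^n)\,\pi(\mathrm d\psi'\mid\mathcal D^n)\qquad\text{for all measurable }h\ge0.\tag{2}$$
It exists, for finite and infinite $n$ alike, because $\Psi$ is standard Borel [14, Theorems 6.3 and 6.4].

**Assumption 2 (Integrability).** For every $t$ and almost every $\mathbf x$, we have $\mu_t(\mathbf x;\cdot)\in L^1(\pi)$.

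In definitions, an integral that is not absolutely convergent, or a limit that does not exist in $\mathbb R$, is given the value $0$. Then $m_{t,n}(\mathbf x)$ in (1) is jointly measurable in $\mathbf x$ and the data.

**Definition 1 (CEPO-Identifiability, Formal).** The prior is CEPO-identifiable if for each $t$ there is a map $f_t$ such that, for almost every $\psi$,
$$\mu_t(\mathbf x;\psi)=f_t(\mathbf x,P^\psi_{\rm obs})\qquad\text{for almost every }\mathbf x.\tag{3}$$

This is the definition in [1], with each equivalence class named by its observational law. The map $f_t$ need not be measurable.

## B Consistency Result

### B.1 Re-Statement of Proposition 1

**Proposition 1 (Formal).** *Under Assumptions 1 and 2, $\pi$ is CEPO-identifiable **if and only if** the following holds for almost every $\psi^\star$. For every $t$ and almost every $\mathbf x$, if $Z_1,Z_2,\dots$ are i.i.d. from $P^{\psi^\star}_{\rm obs}$, then*
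$$\lim_{n\to\infty}m_{t,n}(\mathbf x)=\mu_t(\mathbf x;\psi^\star)\quad\text{almost surely.}\tag{4}$$

The convergence event is jointly measurable and $\mathcal T$ is finite. So, by Fubini's theorem, this consistency property is equivalent to
$$m_{t,n}(\mathbf x)\to\mu_t(\mathbf x;\psi)\qquad(\nu\otimes P^\pi)\text{-almost everywhere, for each }t.\tag{5}$$
In particular, the quantifier on $\mathbf x$ can be placed first or last.

### B.2 Preliminaries for the Proof of Proposition 1

Besides the strong law for Bernoulli variables, we use one textbook theorem [14, Theorem 7.23]. Its standard proof is included for completeness.

**Theorem 2 (Lévy).** *Let $W$ be integrable, and let $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ be $\sigma$-algebras that together generate $\mathcal F_\infty$. Then $\mathbb E[W\mid\mathcal F_n]\to\mathbb E[W\mid\mathcal F_\infty]$ almost surely.*

*Proof.* By the tower property, we may assume that $W$ is $\mathcal F_\infty$-measurable. Let $\varepsilon>0$. Simple functions over a generating algebra are dense in $L^1$, so for some $k$ there is an $\mathcal F_k$-measurable $W'$ such that $V=|W-W'|$ has mean at most $\varepsilon^2$. Let $A_n\in\mathcal F_n$ be the event that $n$ is the first index with $\mathbb E[V\mid\mathcal F_n]>\varepsilon$. Then $\varepsilon\sum_nP(A_n)\le\sum_n\mathbb E[V\mathbb 1_{A_n}]\le\varepsilon^2$, and also $P(V>\varepsilon)\le\varepsilon$. So with probability at least $1-2\varepsilon$,
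$$\big|\mathbb E[W\mid\mathcal F_n]-W\big|\le\mathbb E[V\mid\mathcal F_n]+V\le2\varepsilon\qquad\text{for all }n\ge k.$$
Let $\varepsilon\downarrow0$. ∎

### B.3 Proof of Proposition 1

Fix $t\in\mathcal T$.

**CEPO-Identifiability ⇒ Consistency.** Let $\Psi_1$ be a measurable set of prior mass one on which (3) holds. Let $\mathcal C$ be a countable algebra generating the $\sigma$-algebra of $\mathcal Z$. Define
$$S=S(\mathcal D^\infty)=\Big\{\psi'\in\Psi_1:\ \frac1n\sum_{i=1}^n\mathbb 1_B(Z_i)\to P^{\psi'}_{\rm obs}(B)\ \text{ for all }B\in\mathcal C\Big\}.$$
Membership in $S$ consists of countably many measurable conditions on $(\psi',\mathcal D^\infty)$. By (2) and the strong law,
$$\mathbb E\,\pi(S\mid\mathcal D^\infty)=P^\pi(\psi\in S)=1.$$
Hence, almost surely,
$$\psi\in S\qquad\text{and}\qquad\pi(S\mid\mathcal D^\infty)=1.\tag{6}$$

Fix an outcome satisfying (6). Every $\psi'\in S$ has $P^{\psi'}_{\rm obs}=P^\psi_{\rm obs}$, because the two laws agree on $\mathcal C$. By (3), it therefore has $\mu_t(\mathbf x;\psi')=\mu_t(\mathbf x;\psi)$ for almost every $\mathbf x$. By Fubini's theorem for $\nu\otimes\pi(\cdot\mid\mathcal D^\infty)$, for almost every $\mathbf x$ this equality holds for posterior-almost every $\psi'$. Integrating in $\psi'$ gives
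$$m_{t,\infty}(\mathbf x)=\mu_t(\mathbf x;\psi)\qquad\text{for almost every }\mathbf x.$$

For almost every $\mathbf x$, Assumption 2 and Theorem 2 with $W=\mu_t(\mathbf x;\psi)$ give $m_{t,n}(\mathbf x)\to m_{t,\infty}(\mathbf x)$ almost surely. This proves (5).

**Consistency ⇒ CEPO-Identifiability.** For a law $P$ on $\mathcal Z$, define
$$f_t(\mathbf x,P)=\mathbb E_{Z_1,Z_2,\ldots\overset{\rm iid}{\sim}P}\Big[\lim_{n\to\infty}m_{t,n}(\mathbf x)\Big].\tag{7}$$
At every pair $(\mathbf x,\psi^\star)$ satisfying (4), the limit under $P=P^{\psi^\star}_{\rm obs}$ is almost surely the constant $\mu_t(\mathbf x;\psi^\star)$. Thus $f_t(\mathbf x,P^{\psi^\star}_{\rm obs})=\mu_t(\mathbf x;\psi^\star)$ at every such pair, which gives (3). ∎

*(Remark 3)* Let $g\in L^1(\pi)$ take equal values at any two members of a full-measure set $\Psi_1$ that share an observational law. Then $g$ is constant on $S$, so (6) and Theorem 2 give
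$$\int g(\psi')\,\pi(\mathrm d\psi'\mid\mathcal D^n)\to g(\psi)\qquad P^\pi\text{-almost surely.}\tag{8}$$
In an injective model every integrable $g$ qualifies, and (8) is Doob's theorem.

*(Remark 4)* Proposition 1 also holds if the two quantifiers in Definition 1 are read in the opposite order. For sufficiency, fix $\mathbf x$ and apply (8) to $g=\mu_t(\mathbf x;\cdot)$. For necessity, (7) makes $f_t(\mathbf x,P^\psi_{\rm obs})$ jointly measurable in $(\mathbf x,\psi)$, so Fubini's theorem applies to (3).

## C Validity of the Product Form

This appendix is not needed for Proposition 1. Say that *product consistency* holds if there are sets $\mathcal X_0$ and $\Psi^\star$ with $\nu(\mathcal X_0)=\pi(\Psi^\star)=1$ such that (4) holds for every $t$ and every $(\mathbf x,\psi^\star)\in\mathcal X_0\times\Psi^\star$. This is the wording in Appendix B.1 of [1]. By (7), it implies identifiability, with the equality in (3) valid on all of $\mathcal X_0\times\Psi^\star$. The converse fails.

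**Proposition 3.** *There is a strongly ignorable, CEPO-identifiable prior that satisfies all the assumptions of [1] and for which product consistency fails. It fails for every jointly measurable version of the CEPOs and every version of the posteriors.*

*Proof.* Let $\pi$ be uniform on $\Psi=[0,1]$. Under $\psi$, let $X$ be uniform on $[0,1]$, let $T$ be an independent fair coin, and put
$$Y_0=Y_1=\mathbb 1\{X\le\psi\}.$$
Treatment is randomized, so strong ignorability holds. The laws are continuous in $\psi$ in total variation. Hence they are measurable in $\psi$, and the observational laws form a weakly compact, and therefore Borel, set. Since $\mathbb E^\psi Y=\psi$, the observational law determines $\psi$, so the prior is identifiable.

Take any jointly measurable version of the CEPOs. By Fubini's theorem, for almost every $x$ it equals $\mathbb 1\{x\le\psi\}$ for almost every $\psi$. In particular, Assumption 2 holds.

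Among the first $n$ observations, let $L_n$ be the largest covariate with outcome $1$, and $R_n$ the smallest with outcome $0$. Take $L_n=0$ or $R_n=1$ if there is none. By Bayes' rule, the posterior is uniform on $[L_n,R_n]$. Any other version agrees with this one almost surely under almost every true parameter. Thus, for almost every $s\in(0,1)$, taking both the query and the true parameter equal to $s$ gives
$$m_{t,n}(s)=\frac{R_n-s}{(R_n-s)+(s-L_n)}\qquad\text{almost surely.}$$
For $a,b\ge0$ and large $n$,
$$P\big(n(s-L_n)>a,\ n(R_n-s)>b\big)=\Big(1-\frac{a+b}{n}\Big)^n\longrightarrow e^{-a-b}.$$
The rescaled gaps therefore converge in law to independent standard exponentials, and $m_{t,n}(s)$ converges in law to the uniform distribution on $[0,1]$. So (4) fails at $(s,s)$ for almost every $s$. Any two sets $\mathcal X_0,\Psi^\star\subseteq[0,1]$ of full measure share such a point $s$. ∎

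The product form does hold under a regularity condition that excludes such jumps.

**Proposition 4.** *In addition to Assumptions 1 and 2, let $\mathcal X$ be a separable metric space and let every $\mu_t(\cdot\,;\psi)$ be continuous. Suppose that almost every $\mathbf x$ has a neighborhood $U$ with*
$$\int\max_t\sup_{\mathbf u\in U}|\mu_t(\mathbf u;\psi)|\,\pi(\mathrm d\psi)<\infty.\tag{9}$$
*Then CEPO-identifiability is equivalent to product consistency. For countable $\mathcal X$ with the discrete metric, the additional conditions hold automatically.*

*Proof.* Only sufficiency remains. Replace $\mathcal X$ by the support of $\nu$, on which continuous functions that agree almost everywhere are equal. By (3), on a set of prior mass one, parameters with the same observational law then have identical CEPOs.

Fix a countable base of $\mathcal X$. For each $t$ and each nonempty basic set $U$ satisfying (9), put
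$$g^-_{t,U}(\psi)=\inf_{\mathbf u\in U}\mu_t(\mathbf u;\psi),\qquad g^+_{t,U}(\psi)=\sup_{\mathbf u\in U}\mu_t(\mathbf u;\psi).$$
These functions are measurable, since the extrema can be taken over a countable dense subset of $U$, and (8) applies to each. There are countably many of them. So there is one set $\Psi^\star$ of prior mass one such that, under each $\psi^\star\in\Psi^\star$, almost surely all of them are posterior-integrable and satisfy (8).

Let $\mathcal X_0$ be the union of these sets $U$. It has full measure. For $\psi^\star\in\Psi^\star$, almost surely, whenever $\mathbf x\in U$,
$$g^-_{t,U}(\psi^\star)\le\liminf_n m_{t,n}(\mathbf x)\le\limsup_n m_{t,n}(\mathbf x)\le g^+_{t,U}(\psi^\star).$$
Shrinking $U$ to $\mathbf x$ and using continuity gives (4) on $\mathcal X_0\times\Psi^\star$. ∎
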